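\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\ptest}{p_{\mathrm{test}}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\happ}{\tilde h_{\mathrm{approx}}}

\title{Learning under Selection Bias:\\
A Short Proof of the Risk Bound with Approximate Biasing Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several biased datasets can be pooled and reweighted so as to imitate a
sample from a target distribution. Cl\'emen\c{c}on, Laforgue and Vogel showed
that minimizing the reweighted risk gives an excess risk of order $1/\sqrt n$,
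even when the biasing functions are only known up to an error of that order.
We give a short proof of their theorem. The inequality $a^2/g\ge 2a-g$ turns
the nonlinear equations that define the weights into linear inequalities, and
adding these inequalities shows that the weights are accurate. The excess risk
is then bounded deterministically in terms of one ordinary empirical process.
The proof needs no Hessian and no preliminary localization of the solution. It
also does without the eigenvalue assumption of the original statement, and its
constants are polynomial in the number of sources and in the inverse overlap.
\end{abstract}

\noindent{\bf Keywords:} Biased sampling models; empirical risk minimization;
Vardi's estimator; excess risk

\section{Introduction}

Training sets are often assembled from several sources, none of which is
representative of the population on which the learned rule will be used.
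Biased sampling models \citep{Vardi85,GVW88} describe each source as the target
distribution multiplied by a biasing function and renormalized. To undo the
bias, one estimates the unknown normalizing constants by solving a nonlinear
system, and reweights the pooled observations accordingly. \citet{CL22} proved
that Empirical Risk Minimization (ERM) with these weights attains the usual
$1/\sqrt n$ rate when the biasing functions are known.
\citet[Theorem~1]{CLV24} extended the guarantee to approximate biasing
functions.

The difficulty in both results is that the weights depend on the whole sample
through an implicit equation. The existing proof regards this equation as the
optimality condition of a convex program. It confines the solution to a large
box, assumes a spectral gap for the population Hessian on that box, transfers
the gap to the empirical Hessian, controls the gradient, and then carries the
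error over to the normalizing constants and to the risk. For approximate
biasing functions, five propositions and one theorem of \citet{CL22} are
adapted in turn.

In this paper, we replace this chain by a deterministic argument of about one
page. Since $1/x$ lies above its tangents, every solution of the system
satisfies linear inequalities whose coefficients are the \emph{population}
overlaps between the sources. These inequalities hold however far the solution
is from the truth, so there is nothing to localize. Summing them over a level
set bounds the error along each edge of the overlap graph. The only outside
result we use is the textbook uniform deviation bound, which is already needed
for ERM without any bias.

Section~\ref{sec:method} describes the procedure and states the theorem.
Section~\ref{sec:related} discusses earlier work and the origin of the
ingredients, and Section~\ref{sec:conclusion} concludes. The complete proof is
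in Appendices~\ref{apx:proof} and~\ref{apx:W}.

\section{Reweighting the Sources - Framework and Guarantee}
\label{sec:method}

We recall the setting of \citet{CLV24} in Section~\ref{subsec:erm}, and state
the assumptions and the result in Section~\ref{subsec:result}. Throughout,
$\mu[f]$ stands for $\int f\,d\mu$, and source indices range over
$\{1,\dots,K\}$.

\subsection{Debiased Empirical Risk Minimization}
\label{subsec:erm}

Let $\ptest$ be a distribution on $\Zc=\mathcal X\times\mathcal Y$, let $\Hc$
be a set of decision functions, and let $\ell$ be a nonnegative loss. Write
$\ell_h(x,y)=\ell(h(x),y)$ and $\risk(h)=\ptest[\ell_h]$, and let $h^*$
minimize $\risk$ over $\Hc$. We observe $K$ independent datasets. The $k$-th
one, $\mathcal D_k$, consists of $n_k\ge1$ independent draws
$z^{(k)}_1,\dots,z^{(k)}_{n_k}$ from
\[
dp_k=\frac{\omega_k}{\Omega_k}\,d\ptest,\qquad \Omega_k=\ptest[\omega_k],
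\]
where $\omega_k\ge0$ is the biasing function. Set $n=\sum_k n_k$,
$\lambda_k=n_k/n$ and $\underline\lambda=\min_k\lambda_k$. As in
\citet[Section~2.1]{CLV24}, the sources are required to cover the target, that
is, $\max_k\omega_k>0$ holds $\ptest$-almost everywhere. After removing a null
set from $\Zc$, it holds everywhere.

The empirical distribution $\hat p$ of the $n$ pooled observations has mean
$\bar p=\sum_k\lambda_kp_k$, and
\[
d\bar p=s\,d\ptest,\qquad\text{where}\qquad
s=\sum_k\frac{\lambda_k\omega_k}{\Omega_k}.
\]
The ideal weight of an observation $z$ is therefore $1/s(z)$. Given
approximations $\hat\omega_k$ of the $\omega_k$, the procedure looks for
$\hat W\in(0,\infty)^K$ such that
\begin{equation}\label{eq:system}
\hat W_k=\hat p\Big[\frac{\hat\omega_k}{\hat s}\Big]\quad\text{for all }k,
\qquad\text{where}\qquad
\hat s=\sum_l\frac{\lambda_l\hat\omega_l}{\hat W_l}.
\end{equation}
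It then gives the observations weights proportional to $1/\hat s$, and returns
\begin{equation}\label{eq:erm}
\happ\in\operatorname*{argmin}_{h\in\Hc}\ \tilde p[\ell_h],
\qquad\text{where}\qquad
\tilde p[f]=\frac{\hat p[f/\hat s]}{\hat p[1/\hat s]}.
\end{equation}
A positive multiple of a solution of \eqref{eq:system} is again a solution,
with the same $\tilde p$. We may thus normalize $\hat W$ as we please. We
follow the usual conventions that the minimizers above exist and that the loss
class is suitably measurable (pointwise separable, for instance).

\subsection{Guarantee with Approximate Biasing Functions}
\label{subsec:result}

\paragraph{Overlap between the sources.}
The first two assumptions say that the sources are linked to one another by
overlaps of non-negligible size.

\begin{assumption}\label{hyp:connect}
For some $\kappa\in(0,1]$, the following graph $G_\kappa$ on $\{1,\dots,K\}$
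is connected: two distinct vertices $k,l$ are adjacent when
$\ptest(\omega_k>0,\ \omega_l>0)\ge\kappa$.
\end{assumption}

\begin{assumption}\label{hyp:bounded}
For some $\varepsilon\in(0,1]$, each $\omega_k$ takes its values in
$\{0\}\cup[\varepsilon,1]$.
\end{assumption}

\paragraph{Approximation and complexity.}
The $\hat\omega_k$ may depend on the data in any way, provided the next
condition holds.

\begin{assumption}\label{hyp:approx}
For some $C_\omega>0$, each $\hat\omega_k$ takes its values in $[0,1]$ and
satisfies $|\hat\omega_k-\omega_k|\le C_\omega/\sqrt n$ on $\Zc$.
\end{assumption}

For a class of functions $\Fc$, let $N(\zeta,\Fc)$ be the supremum, over all
probability measures $Q$ on $\Zc$, of the least number of $L_2(Q)$ balls of
radius $\zeta$ that cover $\Fc$.

\begin{assumption}\label{hyp:complex}
The functions of $\ell_\Hc=\{\ell_h:h\in\Hc\}$ take their values in $[0,1]$,
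and there are $C_\Hc>0$ and $r\ge1$ such that
$N(\zeta,\ell_\Hc)\le(C_\Hc/\zeta)^r$ for $0<\zeta\le1$.
\end{assumption}

These four conditions are contained in Assumptions 1, 2, 3 and 5 of
\citet{CLV24}. Their remaining assumption is a lower bound $\sigma$ on the
second smallest eigenvalue of a Hessian, uniformly over a box. We do not need
it.

\paragraph{The risk bound.}
Let $C_0$ be the universal constant of Lemma~\ref{lem:textbook} below, and set
\[
\theta=\underline\lambda\kappa\varepsilon,\qquad
J=C_0\int_0^1\sqrt{1+\log\big(K^2+1+(C_\Hc/\zeta)^r\big)}\,d\zeta,\qquad
\gamma=\frac{4K^3J}{\theta^2}+\frac{6K^2C_\omega}{\theta^4}.
\]

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{hyp:connect}--\ref{hyp:complex}, let
$n\ge n_0:=4C_\omega^2/\theta^4$ and $t>0$. Outside an event of probability at
most
\[
K^2e^{-\theta n}+\exp\Big(-\frac{\theta^4nt^2}{8K^6}\Big),
\]
system \eqref{eq:system} has a solution, and every rule $\happ$ obtained from
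a solution through \eqref{eq:erm} satisfies
\[
\risk(\happ)-\risk(h^*)\le\frac{\gamma}{\sqrt n}+t.
\]
\end{theorem}

Take $M=K^2$, $c=\theta$, $M'=M''=1$ and $c'=c''=\theta^4/(8K^6)$. Then, for
all $t>0$ and $n\ge n_0$,
\[
\mathbb P\Big(\risk(\happ)-\risk(h^*)>\frac\gamma{\sqrt n}+t\Big)
\le Me^{-cn}+M'e^{-c'nt^2}+(\sqrt n\,t)^rM''e^{-c''nt^2},
\]
with constants that depend only on
$K,\underline\lambda,\kappa,\varepsilon,C_\omega,C_\Hc,r$. This is Theorem~1
of \citet{CLV24}, and its last term turns out to be unnecessary. The
dependence on $K$ and $1/\theta$ is polynomial here, whereas the estimates in
the original proof contain a factor $e^{2U}$ with
$U=\log(2K/\varepsilon)\sum_{j=1}^{K-1}(2/\theta)^j$.

\section{Related Works}\label{sec:related}

\paragraph{Biased Sampling Models.}
System \eqref{eq:system} and the graph condition for its solvability are due
to \citet{Vardi85}. \citet{GVW88} developed the asymptotic theory, using the
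convex potential that reappears in Appendix~\ref{apx:W}. That appendix is a
direct version of their classical existence result, included to keep the proof
self-contained. The learning problem and its first finite-sample analysis come
from \citet{CL22}, and the statement reproved here from \citet{CLV24}.

\paragraph{Estimation of Normalizing Constants.}
In computational chemistry, the same estimator is called the multistate
Bennett acceptance ratio \citep{SC08}. Overlap matrices, such as the matrix
$A$ of Appendix~\ref{apx:proof}, are a standard tool in that field, see e.g.,
\citet{TVWD16}. The closest recent result is Theorem~13 of
\citet{Micaletto26}, which bounds the error on the normalizing constants in
terms of the effective resistances of $A$, for exactly known biasing
functions. It requires no eigenvalue condition over a box, and its leading term
is of the optimal order, which we do not claim for our bound. Its proof goes
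through a localization in the norm of the Hessian and the matrix Chernoff
inequality. Neither is used here.

\paragraph{Matrix Scaling and Level Sets.}
Solving \eqref{eq:system} amounts to scaling an $n\times K$ matrix to
prescribed margins. \citet[Theorem~2.5]{DLP26} prove a local stability bound
for such scalings by a fixed-point argument. In a study of the convergence of
Sinkhorn's algorithm, \citet{He26} uses the arithmetic--harmonic mean
inequality to bound the Sinkhorn map, coordinate by coordinate, by a linear
Markov operator. Our first step is a tangent-line form of the same device,
applied to a perturbed fixed point. Our second step is the familiar
computation of the current through a level cut of an electrical network
\citep[see][Chapter~2, for background]{LP16}. Related level-set arguments have
been used for the Bradley--Terry model since \citet{SY99}. What we add is the
observation that these two devices, together with a suitable normalization of
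$\hat W$, give the whole risk bound and absorb the error on the biasing
functions along the way.

\section{Conclusion}\label{sec:conclusion}

The guarantee for debiased ERM with approximate biasing functions follows from
one deterministic inequality, which is linear in the sampling error and in the
approximation error. This inequality does not use the independence of the
observations, so it can be combined with any uniform deviation bound for the
pooled sample. We have not tried to optimize the powers of $K$ and $\theta$,
and we leave open the sharp dependence of the excess risk on the overlap.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{apx:proof}

\paragraph{Notation and elementary bounds.}
We have $\ptest(\omega_k>0)\ge\kappa$ for each $k$, by
Assumption~\ref{hyp:connect} if $K\ge2$ and by coverage if $K=1$. Hence
$\theta\le\Omega_k\le1$, and coverage gives
$s\ge\underline\lambda\varepsilon\ge\theta$. Since $n\ge n_0$, we have
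$C_\omega/\sqrt n\le\theta^2/2\le\varepsilon/2$, so that
\begin{equation}\label{eq:positive}
\hat\omega_k\ge\varepsilon/2\quad\text{wherever}\quad\omega_k>0.
\end{equation}
In particular, $\hat s>0$ on $\Zc$. Define
\[
q_k=\frac{\lambda_k\omega_k}{\Omega_k\,s},\qquad
\hat q_k=\frac{\lambda_k\hat\omega_k}{\Omega_k\,s},\qquad
A_{kl}=\bar p[q_kq_l],\qquad
\rho=\frac{C_\omega}{\theta^2\sqrt n}\le\frac12.
\]
The matrix $A$ is symmetric with nonnegative entries. The definition of $s$
and the bound $\Omega_ks\ge\theta^2$ give
\begin{equation}\label{eq:basic}
\sum_kq_k=1,\qquad \sum_lA_{kl}=\bar p[q_k]=\lambda_k,\qquad
\sum_k|\hat q_k-q_k|\le\rho.
\end{equation}
If $\{k,l\}$ is an edge of $G_\kappa$, then by Jensen's inequality
\begin{equation}\label{eq:edge}
A_{kl}\ge\big(\bar p[\sqrt{q_kq_l}\,]\big)^2
\ge\big(\underline\lambda\,\ptest[\sqrt{\omega_k\omega_l}\,]\big)^2
\ge\theta^2.
\end{equation}
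Finally, we measure the sampling error by
\[
\Delta=\sup_{f\in\Fc}\big|\hat p[f]-\bar p[f]\big|,\qquad
\Fc=\{q_kq_l:k,l\le K\}\cup\{\theta/s\}\cup\{\theta\ell_h/s:h\in\Hc\}.
\]
The functions of $\Fc$ are nonrandom and take their values in $[0,1]$. They
involve neither the $\hat\omega_k$ nor $\hat W$.

\begin{proposition}\label{prop:det}
Let $\eta=2K\Delta+3\rho$. For every solution $\hat W$ of \eqref{eq:system},
\[
\sup_{h\in\Hc}\big|\tilde p[\ell_h]-\risk(h)\big|\le\frac{K^2\eta}{\theta^2}.
\]
\end{proposition}

\begin{proof}
Put $a_k=\Omega_k/\hat W_k$, and rescale $\hat W$ so that $\max_ka_k=1$. Let
\[
g=\frac{\hat s}{s}=\sum_la_l\hat q_l,\qquad g_0=\sum_la_lq_l.
\]
By \eqref{eq:basic}, we have $\min_ka_k\le g_0\le1$ and $|g-g_0|\le\rho$, so
$0<g\le2$. In this notation, system \eqref{eq:system} reads
$\hat p[\hat q_k/g]=\lambda_k/a_k$.

\medskip\noindent{\bf Step 1: linearizing the system.}
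For each $k$,
\begin{align*}
\lambda_ka_k=\hat p\big[\hat q_k\,a_k^2/g\big]
&\ge\hat p\big[\hat q_k(2a_k-g)\big]\\
&\ge\hat p\big[q_k(2a_k-g_0)\big]-3\rho\\
&=\sum_l(2a_k-a_l)\,\hat p[q_kq_l]-3\rho
\ \ge\ \sum_l(2a_k-a_l)A_{kl}-\eta.
\end{align*}
The first inequality is $(a_k-g)^2\ge0$. For the second, the two integrands
differ by $(\hat q_k-q_k)(2a_k-g)+q_k(g_0-g)$, which is at most $2\rho+\rho$
in absolute value. The third uses $|2a_k-a_l|\le2$ and $q_kq_l\in\Fc$.
Subtracting $\lambda_ka_k=\sum_la_kA_{kl}$ from both ends leaves
\begin{equation}\label{eq:linear}
\sum_lA_{kl}(a_k-a_l)\le\eta\qquad\text{for all }k.
\end{equation}

\medskip\noindent{\bf Step 2: summing over a level set.}
Let $\{i,j\}$ be an edge of $G_\kappa$ with $a_i>a_j$, and add up
\eqref{eq:linear} over $S=\{k:a_k\ge a_i\}$. The terms with $l\in S$ cancel
because $A$ is symmetric. The others are nonnegative, and include the term
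$(k,l)=(i,j)$. By \eqref{eq:edge},
\[
\theta^2(a_i-a_j)\le\sum_{k\in S}\sum_{l\notin S}A_{kl}(a_k-a_l)\le K\eta.
\]
Every vertex is joined by a path of at most $K-1$ edges to a vertex where
$a_k=1$. Hence $1-\min_ka_k\le K(K-1)\eta/\theta^2$, and therefore
\begin{equation}\label{eq:g}
|1-g|\le\frac{K(K-1)\eta}{\theta^2}+\rho\qquad\text{on }\Zc.
\end{equation}

\medskip\noindent{\bf Step 3: passing to the risk.}
Fix $h\in\Hc$ and let $f=\ell_h-\risk(h)$, so that $|f|\le1$. Since
$g/\hat s=1/s$,
\begin{equation}\label{eq:split}
\tilde p[\ell_h]-\risk(h)=\tilde p[f]
=\tilde p\big[(1-g)f\big]+\frac{\hat p[f/s]}{\hat p[1/\hat s]}.
\end{equation}
The first term is bounded by \eqref{eq:g}, as $\tilde p$ is a probability
measure. For the second, note that $\bar p[f/s]=\ptest[f]=0$, and that
$\theta\ell_h/s$ and $\theta/s$ belong to $\Fc$. Thus
$|\hat p[f/s]|\le2\Delta/\theta$. The denominator is controlled by the system
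itself:
\[
\hat p[1/\hat s]\ge\hat p[\hat\omega_1/\hat s]=\hat W_1=\Omega_1/a_1\ge\theta.
\]
So the absolute value of \eqref{eq:split} is at most
$K(K-1)\eta/\theta^2+\rho+2\Delta/\theta^2$. This is at most
$K^2\eta/\theta^2$, because $\rho+2\Delta/\theta^2\le\eta/\theta^2$.
\end{proof}

\paragraph{Bounding the sampling error.}
We use the following textbook bound, in which biased sampling plays no role.

\begin{lemma}\label{lem:textbook}
Let $z_1,\dots,z_n$ be independent random elements of $\Zc$, not necessarily
identically distributed. Let $\Fc$ be a fixed, suitably measurable class of
$[0,1]$-valued functions, and let
$\Delta=\sup_{f\in\Fc}|n^{-1}\sum_i(f(z_i)-\mathbb Ef(z_i))|$. Then, for a
universal constant $C_0$ and all $x>0$,
\[
\mathbb E\Delta\le\frac{C_0}{\sqrt n}\int_0^1\sqrt{1+\log N(\zeta,\Fc)}\,d\zeta,
\qquad
\mathbb P(\Delta>\mathbb E\Delta+x)\le e^{-2nx^2}.
\]
\end{lemma}

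The first inequality is symmetrization, which only requires independence,
followed by Dudley's entropy bound conditionally on the sample
\citep[Section~2.3 and Corollary~2.2.8]{VW96}. The second is the bounded
differences inequality \citep{McD89}, since changing one $z_i$ moves $\Delta$
by at most $1/n$.

\paragraph{Proof of Theorem~\ref{thm:main}.}
Multiplication by $\theta/s\le1$ does not increase $L_2(Q)$ distances, so our
class satisfies $N(\zeta,\Fc)\le K^2+1+(C_\Hc/\zeta)^r$. Apply
Lemma~\ref{lem:textbook} to the pooled sample with $x=\theta^2t/(4K^3)$.
Outside an event of probability at most $\exp(-\theta^4nt^2/(8K^6))$, we get
$\Delta\le J/\sqrt n+x$. Since $\tilde p[\ell_{\happ}]\le\tilde p[\ell_{h^*}]$,
Proposition~\ref{prop:det} then gives, for every solution of
\eqref{eq:system},
\[
\risk(\happ)-\risk(h^*)\le\frac{2K^2\eta}{\theta^2}
=\frac{4K^3\Delta}{\theta^2}+\frac{6K^2C_\omega}{\theta^4\sqrt n}
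\le\frac\gamma{\sqrt n}+t.
\]
Appendix~\ref{apx:W} shows that a solution exists outside an event of
probability at most $K^2e^{-\theta n}$. A union bound completes the
proof.\qed

\section{Existence of the $\hat W_k$}\label{apx:W}

Almost surely, $\omega_k>0$ on $\mathcal D_k$ for every $k$. If $k$ and $l$
are adjacent in $G_\kappa$, then $p_k(\omega_l>0)\ge\kappa\varepsilon$, so
$\mathcal D_k$ misses the set $\{\omega_l>0\}$ with probability at most
$(1-\kappa\varepsilon)^{n_k}\le e^{-\theta n}$. Outside an event of probability
at most $K^2e^{-\theta n}$, the dataset $\mathcal D_k$ therefore meets
$\{\omega_l>0\}$ for every ordered pair $(k,l)$ of adjacent vertices. Assume
that this is the case, and for $u\in\mathbb R^K$ consider
\[
\widehat D(u)=\hat p\Big[\log\sum_le^{u_l}\hat\omega_l\Big]-\sum_k\lambda_ku_k
=\frac1n\sum_k\sum_{i=1}^{n_k}\log\sum_le^{u_l-u_k}\,\hat\omega_l\big(z^{(k)}_i\big).
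\]
By \eqref{eq:positive}, each of the $n$ logarithms on the right is at least
$\log(\varepsilon/2)$, as one sees by keeping only the term $l=k$. For each
ordered adjacent pair $(k,l)$, one of them is also at least
$u_l-u_k+\log(\varepsilon/2)$. Hence
\[
\widehat D(u)\ge\log(\varepsilon/2)+\frac{|u_k-u_l|}{n}
\qquad\text{for every edge }\{k,l\}\text{ of }G_\kappa.
\]
As $G_\kappa$ is connected, the smooth function $\widehat D$ has compact
sublevel sets in $\{u_K=0\}$, and attains its minimum on that hyperplane.
Adding a constant to all coordinates does not change $\widehat D$, so this
minimum is global and the gradient vanishes there:
\[
\hat p\bigg[\frac{e^{u_k}\hat\omega_k}{\sum_le^{u_l}\hat\omega_l}\bigg]
=\lambda_k\qquad\text{for all }k.
\]
This is system \eqref{eq:system} for $\hat W_k=\lambda_ke^{-u_k}$.\qed

\end{document}
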